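# Attaining the Calibration Envelope in Variable-Duration Games by Pricing Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a repeated matrix game in which the actions of both players determine the length of each stage, and one player seeks a high reward per unit time against an arbitrary opponent. Mannor and Shimkin (2008) showed that regret cannot always be eliminated in this model, but that calibrated play attains a weaker goal, the calibration envelope. We give a short and self-contained proof of their theorem. The envelope is attained by applying regret matching twice, once to set a price for time and once to choose actions at that price. The analysis amounts to adding two scalar inequalities. It uses no forecasts, no minimax theorem, and no continuity property of the envelope. A separate one-paragraph argument shows that every calibrated strategy attains the envelope. The pricing strategy also attains the convex best-response envelope, and is asymptotically a best response to any stationary strategy.

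JEL Classification: C73; C44.

Keywords: regret minimization, variable duration games, calibration envelope, regret matching, calibrated play.

## 1 Introduction

Suppose that player 1 repeatedly meets an opponent about whose behavior he can assume nothing. When all stages have the same length, Hannan (1957) showed that he can do as well in the long run as the best fixed action in hindsight. A particularly simple rule that achieves this is regret matching (Hart and Mas-Colell, 2000).

Mannor and Shimkin (2008), henceforth MS, let the length of a stage depend on the actions, and measured performance by the reward per unit time. They found that Hannan's goal may then be out of reach, and offered two substitutes. The *convex best-response envelope* is attained through an extension of Blackwell's (1956) approachability theorem (MS, Theorem 5.3). The *calibration envelope* is attained by best-responding to calibrated forecasts (MS, Theorem 6.2). The latter gives the stronger guarantee in terms of the opponent's empirical distribution, and we regard it as their main theorem.

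The original argument rests on two nontrivial ingredients. The first is the existence of calibrated forecasts (Foster and Vohra, 1998). The second is the continuity of the envelope, which is needed because the average forecast only approximates the empirical distribution.

Later work has lightened the first ingredient. Fishelson and Mohri (2026) obtain calibrated forecasts from harmonic averages, using bounds on the discrete Hilbert transform. Bernstein and Shimkin (2015), whose treatment of this model is the shortest we know, dispense with calibration. They solve a zero-sum game at every stage, and use the minimax theorem to steer a vector of averages toward a convex set. Passing from convergence to that set to an inequality at the actual empirical distribution again calls for a continuity argument.

Our purpose is to attain the envelope with neither ingredient. A reward-rate is at least $\lambda$ exactly when the total reward, less a charge of $\lambda$ per unit time, is nonnegative (Dinkelbach, 1967). For a fixed price $\lambda$ this is an ordinary repeated game, to which regret matching applies. The relevant price is known only in hindsight, so a second copy of regret matching, with just two actions, is used to learn it. Adding the two regret bounds proves the result. For arbitrary calibrated strategies some limiting argument remains, and we reduce it to a coordinatewise comparison of two probability vectors.

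The design of the strategy is borrowed from work on vector payoffs. Mannor et al. (2014) minimize regret in growing blocks and compare the outcome with the response to each block's average. The resulting exact decomposition of the history and the rate $n^{-1/4}$ are theirs. Marinov et al. (2026) let an outer learner choose a payoff direction for each block. Learned prices are also familiar from problems with budget constraints (Immorlica et al., 2019). What we add is the observation that here the whole scheme reduces to one price and one scalar inequality, from which both envelopes can be read off, together with the short argument for calibrated play.

Section 2 describes the model and states the theorem. Its two parts are proved, independently of each other, in Sections 3 and 4. Section 5 derives further performance guarantees, which are not needed for the main proof, and Section 6 concludes.

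## 2 Model Formulation

Players P1 and P2 have finite action sets $I$ and $J$. At stage $k$, knowing the past, they simultaneously choose $i_k\in I$ and $j_k\in J$, possibly at random. P1 earns $r(i_k,j_k)\in\mathbb R$, and the stage lasts $\tau(i_k,j_k)>0$ time units. Let $Y=\Delta(J)$, let $e_j\in Y$ be the $j$-th unit vector, and extend $r(i,\cdot)$ and $\tau(i,\cdot)$ linearly. P1's reward-rate and P2's empirical distribution are

$$\rho_n=\frac{\sum_{k=1}^n r(i_k,j_k)}{\sum_{k=1}^n \tau(i_k,j_k)},\qquad \hat y_n=\frac1n\sum_{k=1}^n e_{j_k}.$$

Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme values of $\tau$. Fix $M>0$ with $|r(i,j)|\le M\tau(i,j)$ for all $i,j$, so that all reward-rates lie in $[-M,M]$.

The *best-response envelope* is $\rho^*(y)=\max_i r(i,y)/\tau(i,y)$. We write $I^*(y)$ for the set of maximizers, and fix an arbitrary Borel tie-breaking rule $i^o(y)\in I^*(y)$. The *calibration envelope* is

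$$\rho^{\rm cal}(\hat y)=\inf\left\{\frac{\sum_m\alpha_m r(i_m,y_m)}{\sum_m\alpha_m\tau(i_m,y_m)}\;:\;\sum_m\alpha_my_m=\hat y,\ \ i_m\in I^*(y_m)\right\},\tag{2.1}$$

where the infimum is over finite or countable convex combinations of points of $Y$. This is Equation (6.4) of MS. They attach a single best response to each point, which makes no difference: the ratio is linear-fractional in the way a point's weight is shared among its best responses, so it is smallest when one of them receives all the weight.

A strategy of P1 *attains* $\rho^{\rm cal}$ if, against every strategy of P2,

$$\liminf_{n\to\infty}\big(\rho_n-\rho^{\rm cal}(\hat y_n)\big)\ge0\quad\text{(a.s.)}.$$

**Definition 2.1 (Calibrated strategies)** A strategy of P1 is *calibrated* if it plays $i_k=i^o(q_k)$, where the (possibly random) forecasts $q_k\in Y$ satisfy

$$\frac1n\sum_{k=1}^n 1\{q_k\in Q\}(e_{j_k}-q_k)\to0\quad\text{(a.s.)}\tag{2.2}$$

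for each Borel set $Q\subset Y$ and each strategy of P2.

**Theorem 2.1 (Mannor and Shimkin)**

*(i) P1 has a strategy that attains $\rho^{\rm cal}$.*

*(ii) Every calibrated strategy attains $\rho^{\rm cal}$.*

Part (ii) is the statement of Theorem 6.2 in MS. Part (i) follows there from the existence of calibrated forecasts.

Our proof uses nothing about $\rho^{\rm cal}$ beyond its definition. Apart from the Borel–Cantelli lemma, it relies on two standard facts. Part (i) uses Azuma's (1967) inequality: a martingale with $W_0=0$ and increments bounded by $d$ satisfies $P(|W_n|\ge s)\le2e^{-s^2/(2nd^2)}$. Part (ii) uses the fact that the convex hull of a compact set in Euclidean space is compact.

## 3 Pricing and Regret Minimization

In this section we prove part (i). We first recall regret matching, along with its classical proof (Blackwell, 1956; Hart and Mas-Colell, 2000).

### 3.1 Regret Matching

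Let $A$ be a finite set, and let payoff vectors $u_1,u_2,\ldots\in\mathbb R^A$ be revealed one at a time. Start with $S_0=0$. At round $t$, regret matching takes $p_t\in\Delta(A)$ proportional to the positive part $S_{t-1}^+$, or uniform if $S_{t-1}^+=0$. It then sets

$$S_t=S_{t-1}+d_t,\qquad d_t(a)=u_t(a)-\langle p_t,u_t\rangle .$$

**Lemma 3.1** *For any sequence with $|u_t(a)|\le L$ for all $a\in A$ and $t\le m$,*

$$\sum_{t=1}^m\langle p_t,u_t\rangle\ \ge\ \max_{a\in A}\sum_{t=1}^m u_t(a)-2L\sqrt{|A|m}.$$

**Proof:** Since $\langle p_t,d_t\rangle=0$, we have $\langle S_{t-1}^+,d_t\rangle=0$. Hence

$$\|S_t^+\|^2\le\|S_{t-1}^++d_t\|^2\le\|S_{t-1}^+\|^2+4L^2|A|,$$

so that $\max_aS_m(a)\le\|S_m^+\|\le2L\sqrt{|A|m}$. □

### 3.2 The Pricing Strategy

Divide the stages into consecutive blocks of lengths $1,2,3,\ldots$ For block $b$, let $n_b$ be its number of stages and $y_b$ the empirical distribution of P2's actions in it. Let $R_b$ and $T_b$ be its total reward and duration. Had P1 played a best response to $y_b$ throughout the block, against the same actions of P2, these totals would have been

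$$R_b^*=n_b\,r(i^o(y_b),y_b),\qquad T_b^*=n_b\,\tau(i^o(y_b),y_b).$$

**Definition 3.1 (The pricing strategy)**

(a) *Prices.* Run regret matching on $A=\{-M,M\}$, with one round per block. The payoff of $\lambda\in A$ in round $b$ is $\lambda(T_b-T_b^*)$. The price $\lambda_b\in[-M,M]$ for block $b$ is the mean of the distribution selected for that round.

(b) *Actions.* In block $b$, run a fresh copy of regret matching on $A=I$, with payoffs $u_k(i)=r(i,j_k)-\lambda_b\tau(i,j_k)$. Draw $i_k$ from the distribution $x_k$ that it selects.

Informally, time becomes expensive when P1 has been slower than the blockwise best responses, and cheap when he has been faster.

To evaluate the strategy at stage $n$, cut the current block at that stage, and compute its quantities from the stages played so far. Let $R,T,R^*,T^*$ be the sums of $R_b,T_b,R_b^*,T_b^*$ over the blocks, so that $\rho_n=R/T$. Put $c=M\tau_{\max}$ and $C=21c\sqrt{|I|}$.

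**Proposition 3.2 (The pricing inequality)** *Let P1 use the pricing strategy. Against any strategy of P2, almost surely for all large $n$,*

$$R\ \ge\ R^*+M|T-T^*|-Cn^{3/4}.\tag{3.1}$$

**Proof:** Let $B$ be the number of blocks begun by stage $n$. Then $B\le2\sqrt n$, and each block has at most $B$ stages. Let

$$W_n=\sum_{k=1}^n\big(\langle x_k,u_k\rangle-u_k(i_k)\big).$$

Apply Lemma 3.1 to the actions in block $b$, with $L=2c$. The actions played have total payoff $R_b-\lambda_bT_b$, while the fixed action $i^o(y_b)$ has total payoff $R_b^*-\lambda_bT_b^*$. Summing over the blocks gives

$$R-R^*\ \ge\ \sum_b\lambda_b(T_b-T_b^*)-4c\sqrt{|I|}\,B^{3/2}-W_n.\tag{3.2}$$

Next apply the lemma to the prices, with $L=cB$. Cutting the last block does not affect $\lambda_1,\ldots,\lambda_B$, so

$$\sum_b\lambda_b(T_b-T_b^*)\ \ge\ M|T-T^*|-2\sqrt2\,cB^{3/2}.\tag{3.3}$$

Adding (3.2) and (3.3) yields (3.1) whenever $|W_n|\le cn^{3/4}$.

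Given the past and $j_k$, the action $i_k$ has law $x_k$. Thus $W_n$ is a martingale with increments bounded by $4c$, and $P(|W_n|\ge cn^{3/4})\le2e^{-\sqrt n/32}$. These probabilities are summable, so the Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 2.1(i):** Let $\lambda=R^*/T^*\in[-M,M]$. The identity $\hat y_n=\sum_b(n_b/n)y_b$ is one of the representations allowed in (2.1), so $\lambda\ge\rho^{\rm cal}(\hat y_n)$. By (3.1),

$$R\ \ge\ \lambda T^*+\lambda(T-T^*)-Cn^{3/4}=\lambda T-Cn^{3/4}.$$

Dividing by $T\ge n\tau_{\min}$ we obtain, almost surely for all large $n$,

$$\rho_n\ \ge\ \rho^{\rm cal}(\hat y_n)-\frac{C}{\tau_{\min}}\,n^{-1/4}.\qquad\square$$

## 4 Calibrated Play

The blocks above represent $\hat y_n$ exactly, whereas forecasts represent it only in the limit. We make the limiting representation exact by shrinking it slightly and adding a single point.

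**Proof of Theorem 2.1(ii):** Let $\phi(i,y)=(r(i,y),\tau(i,y),y)$, which is linear in $y$. Let $K$ be the convex hull of the compact set $\{\phi(i,y):y\in Y,\ i\in I^*(y)\}$. Then $K$ is compact, and (2.1) gives $\rho^{\rm cal}(y)\le a/t$ for every $(a,t,y)\in K$.

By (2.2), applied to the finitely many sets $\{q:i^o(q)=i\}$, almost surely

$$z_n:=\frac1n\sum_{k=1}^n\phi(i_k,e_{j_k})=\frac1n\sum_{k=1}^n\phi(i_k,q_k)+o(1),$$

and the last average lies in $K$. On such a sample path, pass to a subsequence along which $\rho_n-\rho^{\rm cal}(\hat y_n)$ tends to its lower limit and $z_n$ tends to some $(a,t,y)\in K$. Then $\rho_n\to a/t$ and $\hat y_n\to y$.

Fix $\epsilon\in(0,1)$. Eventually $\hat y_n\ge(1-\epsilon)y$ in every coordinate, so that $\hat y_n=(1-\epsilon)y+\epsilon w_n$ with $w_n\in Y$. The point $(1-\epsilon)(a,t,y)+\epsilon\,\phi(i^o(w_n),w_n)$ lies in $K$, and its last component is $\hat y_n$. Its reward-rate is a weighted average of $a/t$ and $\rho^*(w_n)$, with weight at most $\epsilon\tau_{\max}/\tau_{\min}$ on the latter. Hence

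$$\rho^{\rm cal}(\hat y_n)\le\frac at+2M\epsilon\,\frac{\tau_{\max}}{\tau_{\min}}.$$

Let $n\to\infty$ along the subsequence, and then let $\epsilon\to0$. □

**Remark:** The replacement of outcomes by forecasts is as in MS, and convex hulls of response payoffs appear in Bernstein and Shimkin (2015). The last paragraph takes the place of Lemma 6.1 of MS, which reformulates the envelope and asserts its continuity. The shrinking step is essentially the reason that convex functions on polytopes are upper semicontinuous (Gale et al., 1968).

## 5 Further Performance Guarantees

We now show that the pricing strategy also provides the guarantee that MS derive from approachability. We then verify their three desiderata for adaptive play: safety, adaptivity, and best response to stationary strategies. Below, $|\cdot|$ applied to a vector denotes the $\ell_1$ norm.

### 5.1 The Convex Best-Response Envelope

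P2's vector of action rates is $\pi_n=n\hat y_n/T$. The set of feasible action rates, Equation (5.2) of MS, can be written as

$$\Pi=\Big\{\pi\in\mathbb R_+^J:\ \sum_j\pi(j)\min_i\tau(i,j)\le1\le\sum_j\pi(j)\max_i\tau(i,j)\Big\}.$$

The convex best-response envelope $\tilde\rho^{\rm co}$ is the largest convex function on $\Pi$ that lies below $\pi\mapsto\rho^*(\pi/|\pi|)$. The next result contains Theorem 5.3 of MS.

**Theorem 5.1 ($\tilde\rho^{\rm co}$ is attainable)** *Let P1 use the pricing strategy. Against any strategy of P2, almost surely for all large $n$,*

$$\rho_n\ \ge\ \tilde\rho^{\rm co}(\pi_n)-\frac{C}{\tau_{\min}}\,n^{-1/4}.$$

**Proof:** Choose $t_b$ between $T_b^*$ and $T_b$ so that

$$\sum_bt_b=T,\qquad\sum_b|t_b-T_b^*|=|T-T^*|.$$

If $T\ge T^*$, this is achieved by $t_b=T_b^*+\theta(T_b-T_b^*)^+$ for a suitable $\theta\in[0,1]$. Otherwise use $t_b=T_b^*-\theta(T_b^*-T_b)^+$.

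Both $n_by_b/T_b$ and $n_by_b/T_b^*$ lie in $\Pi$, hence so does $n_by_b/t_b$. The average of the latter points with weights $t_b/T$ is $\pi_n$. By convexity, and since $R_b^*=T_b^*\rho^*(y_b)$,

$$T\tilde\rho^{\rm co}(\pi_n)\le\sum_bt_b\,\rho^*(y_b)=R^*+\sum_b(t_b-T_b^*)\rho^*(y_b)\le R^*+M|T-T^*|.$$

Now apply (3.1) and divide by $T$. □

If $\rho^*(\pi/|\pi|)$ is itself convex on $\Pi$, then $\tilde\rho^{\rm co}(\pi_n)=\rho^*(\hat y_n)$ and the pricing strategy has no regret. This recovers Theorem 5.2 of MS.

### 5.2 Safety and Adaptivity

Let $v=\min_y\rho^*(y)$ be the minimax value. The following bound shows that $\rho^{\rm cal}\ge v$, with strict inequality at every $\hat y$ that is not a minimax strategy of P2. It is a quantitative form of the lower bounds in Proposition 6.4 of MS.

**Proposition 5.2** *Let $\kappa=\tau_{\min}/\tau_{\max}$. For every $\hat y\in Y$,*

$$\rho^{\rm cal}(\hat y)-v\ \ge\ \kappa^2\big(\rho^*(\hat y)-v\big).$$

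**Proof:** Let $g=r-v\tau$ and $i'=i^o(\hat y)$. For any $y\in Y$ and $i\in I^*(y)$,

$$g(i,y)=(\rho^*(y)-v)\,\tau(i,y)\ge\kappa\,(\rho^*(y)-v)\,\tau(i',y)\ge\kappa\,g(i',y).$$

Every representation in (2.1) therefore satisfies

$$\sum_m\alpha_mg(i_m,y_m)\ge\kappa\,g(i',\hat y)\ge\kappa\,\tau_{\min}(\rho^*(\hat y)-v)\ge0.$$

Divide by $\sum_m\alpha_m\tau(i_m,y_m)\le\tau_{\max}$. □

### 5.3 Best Response to Stationary Strategies

The last property was established for calibrated play in Proposition 6.7 of MS.

**Proposition 5.3** *Let P1 use the pricing strategy. Suppose that P2's mixed actions $\xi_k$ satisfy $\frac1n\sum_{k=1}^n|\xi_k-\xi|\to0$ (a.s.) for some $\xi\in Y$. Then $\rho_n\to\rho^*(\xi)$ (a.s.).*

**Proof:** All relations below hold almost surely. Let $\lambda=\rho^*(\xi)$ and $g=r-\lambda\tau$, so that $g(i,\xi)\le0$ for every $i$. By Azuma's inequality and the Borel–Cantelli lemma,

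$$R-\lambda T=\sum_{k=1}^ng(i_k,\xi_k)+o(n)=\sum_{k=1}^ng(i_k,\xi)+o(n)\le o(n).$$

By the same tools, the sum of $e_{j_k}-\xi_k$ over the complete block $b$ has norm at most $|J|b^{3/4}$ for all but finitely many $b$. The cut block has at most $2\sqrt n$ stages. It follows that $\sum_bn_b|y_b-\xi|=o(n)$. The function $\rho^*$ is Lipschitz, being a maximum of finitely many smooth functions on $Y$. Hence (3.1) gives

$$R-\lambda T\ge R^*-\lambda T^*-o(n)=\sum_bT_b^*\big(\rho^*(y_b)-\lambda\big)-o(n)\ge-o(n).$$

Thus $R-\lambda T=o(n)$, and $\rho_n\to\lambda$. □

## 6 Concluding Remarks

Both envelopes of MS can be attained using only the ordinary no-regret bound for finitely many actions. Inequality (3.1) explains why. P1 need not match the duration of the blockwise best responses, because any discrepancy in time is paid for in reward, at a rate no smaller than any reward-rate in the game.

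MS asked for simpler strategies with the performance of calibrated play. The pricing strategy is one such strategy. It uses $O(|I|)$ arithmetic operations per stage and one best-response computation per block, and the probability bound in Proposition 3.2 is uniform over P2's strategies.

We have not tried to optimize the rate. Bernstein and Shimkin (2015) obtain $n^{-1/2}$ for the distance to their target set, while our $n^{-1/4}$ bounds the shortfall from the envelope itself. We leave open the best rate for that shortfall.
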